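\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\mb}{\overline{m}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\remark}{\medskip\noindent{\bf Remark.}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Estimating the history of a noisy attachment graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the past of a growing network can be reconstructed from one unlabelled and noisy observation. The network has $n$ vertices and grows by uniform or preferential attachment, each vertex bringing $m$ edges. Every edge is then lost with probability $q\le 1/2$, and spurious edges of mean degree $\lambda\le m$ are added. For $m$ larger than an absolute constant and $m^2\le t\le n/2$, we prove that the optimal relative error in recovering the set of the first $t$ vertices is of order $\sqrt{1+qm+\lambda t/n}\,/m$. This rate is attained for all $t$ simultaneously by a simple iteration that has no tuning parameter and does not know the model. When $1\ll qm+\lambda t/n\ll m$, we find the exact optimal constant and show that the same iteration attains it.
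\end{abstract}

\section{Introduction}

Network archaeology \cite{NK} asks what the present state of a growing network reveals about its past. Briend, Giraud, Lugosi and Sulem \cite{BGLS} studied the estimation of the whole order of arrival in uniform and preferential attachment trees. Their lower bound shows that in a tree no procedure is consistent: a positive fraction of the vertices is misplaced by an amount comparable to the size of the tree. Moreover, their estimator is built from subtree sizes, so it needs a tree that is observed without error.

Most networks have several edges per vertex and are observed imperfectly. In this paper we find the optimal accuracy of history estimation in that setting, as a function of the number of edges and of the amount of noise.

Let $m\ge2$. The second vertex is joined to the first by $m$ edges. Each later vertex sends $m$ edges, one after the other, to earlier vertices, until there are $n$ vertices. In the uniform attachment ({\sc ua}) model, each endpoint is uniform. In the preferential attachment ({\sc pa}) model, it is chosen with probability proportional to its degree, and degrees are updated after each edge. The observed graph $G$ is obtained by deleting each edge with probability $q$ and adding a Poisson$(\lambda/n)$ number of spurious edges between each pair of vertices, all independently. Parallel edges are kept. Throughout,
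\[
0\le q\le 1/2,\qquad 0\le\lambda\le m,
\]
and $m,q,\lambda$ may depend on $n$.

As in \cite{BGLS}, estimators may be randomized and must be \emph{label invariant}: renaming the vertices of the input renames the output accordingly, in distribution. In the analysis we can therefore identify each vertex with its arrival time. The vertex set of the network at time $t$ is then $[t]=\{1,\dots,t\}$. We measure the error of an estimator $\widehat S$ of this set by
\[
\Err_t(\widehat S)=\E\,\big|\widehat S\sd[t]\big| ,
\]
and write $\Err_t^*$ for the infimum over all label-invariant estimators, including those that know the model and its parameters.

We analyze the following procedure, which we call \emph{rewinding}. Let $d_S(v)$ be the number of edges of $G$ between a vertex $v$ and a set $S$.
\begin{quote}
Let $S_n$ be the set of all vertices. For $t=n-1,\dots,1$, let $S_t$ consist of the $t$ vertices $v$ of $G$ with the largest values of $d_{S_{t+1}}(v)$.
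\end{quote}
A vertex that has been discarded may come back. Breaking ties at random makes the procedure label invariant, but our bounds hold however ties are broken. Each step takes time linear in the size of $G$.

The results are expressed through
\[
s_t=\sqrt{1+q(1-q)m+\lambda t/n},\qquad
\beta=\begin{cases}1&\text{in the {\sc ua} model,}\\ 1/2&\text{in the {\sc pa} model.}\end{cases}
\]
Theorem \ref{thm:lower} gives a lower bound for every estimator, and Theorems \ref{thm:upper} and \ref{thm:sharp} give matching upper bounds for rewinding. The table summarizes them for $m$ larger than an absolute constant and $m^2\le t\le n/2$.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c c c}
\hline
 & all noise levels & $1\ll s_t^2\ll m$\\
\hline
$\Err_t^*/t$ & $\ge c\,s_t/m$ & $\sim\sqrt{2/\pi}\;s_t/(\beta m)$\\
$\Err_t(S_t)/t$ & $\le C\,s_t/m$ & $\sim\sqrt{2/\pi}\;s_t/(\beta m)$\\
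\hline
\end{tabular}
\end{center}
Thus the history can be estimated consistently as soon as $m\to\infty$, however slowly, and the relative error does not grow as one goes back in time. Without noise it is of order $1/m$. For comparison, the fluctuations of the final degree of vertex $t$ correspond to a relative change in $t$ of about $1/\sqrt m$ in the {\sc pa} model and $\sqrt{\log(n/t)/m}$ in the {\sc ua} model. In Corollary \ref{cor:risk} we also determine the optimal order of the risk of \cite{BGLS}, defined for an ordering $\hs$ by
\[
R_\alpha(\hs)=\E\left[\sum_{v=1}^n\frac{|\hs(v)-v|}{v^\alpha}\right].
\]

The rate has a simple explanation. Every vertex but the first has exactly $m$ edges to older vertices, and the noise blurs this number by about $s_t$. A vertex that arrived at time $(1+\delta)t$ has about $\beta m\delta$ fewer edges to $[t]$ than vertex $t$ has. So the number of edges to $[t]$ tells on which side of $t$ a vertex lies once $|\delta|\gg s_t/m$. The difficulty is that $[t]$ is unknown. Rewinding uses its previous estimate instead, and it reuses the same edges at each of its $n-1$ steps. To show that errors do not accumulate, we define a family of sets close to $[t]$ that is small enough for a union bound, and prove that each step maps this family into the next one.

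Section \ref{sec:lower} contains the lower bound. Section \ref{sec:step} studies one step of the procedure, and Section \ref{sec:perf} derives its performance. The upper bound for $R_\alpha$ is proved in the Appendix.

\subsection{Related work}

For trees, the results of \cite{BGLS} were sharpened by B\"aumler, Briend and Jorritsma \cite{BBJ}. In the uniform attachment tree they obtain tail bounds for each vertex and the optimal order of $R_\alpha$ for every $\alpha>0$.

For noiseless preferential attachment graphs, Magner et al.\ \cite{MSGS} and Sreedharan et al.\ \cite{SMGS} study the recovery of partial orders and introduce the Peeling procedure. {\L}uczak, Magner and Szpankowski \cite{LMS} estimate the number of histories compatible with the graph. The analysis of Peeling relies on every vertex having exactly $m$ edges to older ones. Young et al.\ \cite{Young} and Cantwell and Moore \cite{CM} investigate other methods numerically. We are not aware of an earlier result that gives the optimal dependence of the error on $m$ or on the noise.

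Rigorous results on noisy observations mostly concern finding the first vertex, a problem studied for trees by Bubeck, Devroye and Lugosi \cite{BDL}. Crane and Xu \cite{CX} introduced trees with added Erd\H os--R\'enyi edges, and Devroye, Lugosi and Maitra \cite{DLM} proved that the root of a uniform attachment tree can be located under such noise. Root finding for $m\ge2$ is treated in \cite{BH,BCL}.

As observed in \cite{BGLS}, history estimation is a seriation problem. Statistical results on seriation, such as \cite{IGV,JS}, assume that the entries of the observed matrix are independent given the latent order. The rates faster than $1/\sqrt m$ found here come from the dependence between the edges of a vertex.

Three of our tools have precedents. For sets of a fixed size, a step of rewinding is the truncated power iteration that Yuan and Zhang \cite{YZ} use to find dense subgraphs. Controlling an iterative algorithm through a property of all small error sets is classical for planted problems, see Alon and Kahale \cite{AK}. Finally, the lower bound of \cite{BGLS} exchanges two leaves, which preserves the likelihood exactly. We move a vertex past many of its neighbours, and show that the noise hides the change.

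\subsection{Notation}\label{sec:notation}

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change. We write $[x]=\{1,\dots,\lfloor x\rfloor\}$, $\Phi$ for the standard normal distribution function, and $\|\mathsf P-\mathsf Q\|$ for the total variation distance. Set
\[
\mb=(1-q)m,\qquad h_t=ts_t/m ,
\]
and note that $1\le s_t\le2\sqrt m$.

The two models have a common representation. Let $\psi_1=1$. For $u\ge2$, let $\psi_u=1/u$ in the {\sc ua} model, and let the $\psi_u$ be independent Beta$(m,(2u-3)m)$ variables in the {\sc pa} model. Define the \emph{weights}
\[
w_u=\psi_u\prod_{l=u+1}^n(1-\psi_l),\qquad w(U)=\sum_{u\in U}w_u,\qquad W_u=w([u]),
\]
so that $\psi_u=w_u/W_u$. Given the weights, let every edge sent by $v$ choose its endpoint $u<v$ independently with probability $w_u/W_{v-1}$. This produces the noiseless graph. The claim is obvious for {\sc ua}, and for {\sc pa} it is Theorem 2.1 of Berger, Borgs, Chayes and Saberi \cite{BBCS}.

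In the {\sc pa} model, $\log(W_u/W_{u-1})=-\log(1-\psi_u)$ is a sum of $m$ independent exponential variables with rates $(2u-3)m+i$, $0\le i<m$, and $\psi_u$ is a $1$-Lipschitz function of this sum. Hence in both models, for $u\ge 2$ and for $\zeta_u=u\log(W_u/W_{u-1})$ or $\zeta_u=u\psi_u$,
\begin{equation}\label{eq:mgf}
\E\zeta_u=\beta+O(1/u),\qquad \E e^{\theta(\zeta_u-\E\zeta_u)}\le e^{C\theta^2/m}\quad\text{for }|\theta|\le cm .
\end{equation}
By Doob's inequality, for all real $a_2,\dots,a_n$ and $x>0$,
\begin{equation}\label{eq:bernstein}
\PROB\Big\{\max_v\Big|\sum_{2\le u\le v}a_u(\zeta_u-\E\zeta_u)\Big|\ge x\Big\}
\le2\exp\Big(-cm\min\Big(\frac{x^2}{\sum_u a_u^2},\frac{x}{\max_u|a_u|}\Big)\Big).
\end{equation}

For $v\ge2$, let $N_v$ be the number of edges of $G$ between $v$ and $[v-1]$, and let $\xi_v=N_v-\E N_v$. The $N_v$ are independent of each other and of the weights. Each is the sum of independent Bin$(m,1-q)$ and Poisson$(\lambda(v-1)/n)$ variables.

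We use the following facts on negative association \cite{JP}. Multinomial vectors are negatively associated. The property is preserved by taking independent unions, and by applying functions that are all increasing, or all decreasing, to disjoint groups of variables. If such functions are nonnegative, the expectation of their product is at most the product of their expectations.

\section{A lower bound}\label{sec:lower}

Exact constants are obtained along sequences of parameters such that
\begin{equation}\label{eq:sharpregime}
s_t\to\infty,\qquad s_t^2/m\to0,\qquad m^2\le t\le n/2 .
\end{equation}
These conditions imply $m\to\infty$ and $q\to0$.

\begin{theorem}\label{thm:lower}
In the {\sc ua} and {\sc pa} models, for all $m\ge2$ and $\max(m^2,C)\le t\le n/2$,
\[
\Err_t^*\ge c\,\frac{ts_t}{m}.
\]
Moreover, under \eqref{eq:sharpregime},
\[
\Err_t^*\ge\Big(\sqrt{2/\pi}-o(1)\Big)\frac{ts_t}{\beta m}.
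\]
\end{theorem}

Let $\sP_u$ be the law of $G$ when vertex $u$ is renamed $\star$ and the other vertices are numbered $1,\dots,n-1$ in order of arrival. The next lemma says that $\star$ cannot be dated accurately even if the order of all other vertices is revealed.

\begin{lemma}\label{lem:move}
Let $t\ge\max(m^2,C)$ and $u\le t<v\le n$, and write $v-u=xh_t$.
\begin{itemize}
\item If $x\le1/4$, then $\|\sP_u-\sP_v\|\le C\sqrt x$.
\item Under \eqref{eq:sharpregime}, if $x\to x_0\in(0,\infty)$, then $\|\sP_u-\sP_v\|\le2\Phi(\beta x_0/2)-1+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta=(v-u)/t=xs_t/m\le1/2$ and $J=\{u,\dots,v-1\}$. We add to the observation the weights of all vertices and, for $l\in J$, the number $X_l$ of edges between $\star$ and $l$ in the noiseless graph. This can only increase the distance. We compare the two laws in three stages. Expectations are taken under $\sP_v$, where the names in $[v-1]$ are the arrival times and $\star$ has weight $w_v$.

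By \eqref{eq:mgf}, the $L^4$ norm of $W_v/W_{u-1}-1$ is at most $C\delta$, and that of $t\psi_l-\beta$ is at most $C(m^{-1/2}+\delta)$ for $u\le l\le v$. Therefore, for such $l$ and any random $W\in[W_{u-1},W_v]$,
\begin{equation}\label{eq:flat}
\Big(\E\Big[\Big(\frac{w_l}{W}-\frac\beta t\Big)^2\Big]\Big)^{1/2}\le\frac Ct\,(m^{-1/2}+\delta).
\end{equation}

\emph{The weights.} In the {\sc ua} model they all equal $1/n$. In the {\sc pa} model, a change of variables shows that $(w_1,\dots,w_n)$ has a density on the simplex proportional to $\prod_{l=1}^nw_l^{m-1}\prod_{l=2}^{n-1}W_l^m$. The likelihood ratio of the weights under $\sP_u$ with respect to $\sP_v$ is thus
\[
\prod_{l\in J}\Big(\frac{W_{l-1}+w_v}{W_l}\Big)^m\ge1-m\sum_{l\in J}\frac{|w_v-w_l|}{W_l}.
\]
By \eqref{eq:flat}, the two laws of the weights are at distance at most $C(\delta\sqrt m+m\delta^2)$.

\emph{The vector $(X_l)$, given the weights.} Under either law it is a sum of $m$ independent and identically distributed vectors. Under $\sP_u$, each has independent Bernoulli entries with means $p_l=w_v/(W_{l-1}+w_v)$. Under $\sP_v$, each is the $l$-th unit vector with probability $p_l'=w_l/W_{v-1}$, and is zero with the remaining probability. The distance is therefore at most
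\[
Cm\Big(\Big(\sum_{l\in J}p_l\Big)^2+\sum_{l\in J}|p_l-p_l'|\Big).
\]
By \eqref{eq:flat}, its expectation is again at most $C(\delta\sqrt m+m\delta^2)$.

\emph{The graph, given the weights and $(X_l)$.} Let $\sR_l(i)$ be the law of the observed edges between $[l-1]$ and a vertex that sends $i$ true edges to $[l-1]$. Write $X=\sum_{l\in J}X_l$. The edges from $l\in J$ to $[l-1]$ have law $\sR_l(m-X_l)$ under $\sP_u$ and law $\sR_l(m)$ under $\sP_v$. The edges from $\star$ to $[u-1]$ have laws $\sR_u(m)$ and $\sR_u(m-X)$, respectively. These groups of edges are independent of each other and of all remaining edges, whose law is the same in both cases.

Let $\chi_l=(l-1)^{-2}\sum_{i<l}W_{l-1}/w_i\ge1$. In the {\sc ua} model, $\chi_l=1$. In the {\sc pa} model,
\[
\E\frac{W_{l-1}}{w_i}=\E\frac1{\psi_i}\prod_{i<k<l}\E\frac1{1-\psi_k}\le4i\cdot C\sqrt{l/i},
\]
so that $\E\chi_l\le C$. We use three direct computations of the chi-square divergence.
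\begin{enumerate}
\item[(a)] The divergence of Bin$(i-1,1-q)$ from Bin$(i,1-q)$ is $(1-q)/(iq)$.
\item[(b)] In an unordered sample of $i$ independent points of $[l-1]$ with law $w/W_{l-1}$, replacing one point by a uniform point gives divergence $(\chi_l-1)/i$.
\item[(c)] Adding a uniform point with probability $1-q$ to a uniform Poisson process of total mean $\mu$ gives divergence at most $1/\mu$.
\end{enumerate}
The squared Hellinger distance $d_H^2$ is at most the chi-square divergence. Using (a), or (b) followed by (c), we get for $m/2\le i\le m$ and $l\in J$
\[
d_H\big(\sR_l(i),\sR_l(i-1)\big)\le C\min\Big(1,\ \frac1{\sqrt{qm}},\ \sqrt{\frac{\chi_l}m}+\sqrt{\frac n{\lambda t}}\Big)\le\frac{C\sqrt{\chi_l}}{s_t}.
\]
Hence $d_H(\sR_l(m),\sR_l(m-i))\le Ci\sqrt{\chi_l}/s_t$ for $0\le i\le m$, the bound being trivial for $i>m/2$.

Under $\sP_v$, the variable $X_l$ is independent of $\chi_l$, and $\E X_l^2\le\E[m\psi_l+m^2\psi_l^2]\le Cm/t$. Since $d_H^2$ is subadditive over products, the edges sent by the vertices of $J$ contribute at most $C\sqrt{m\delta}/s_t$ to the expected distance. Collecting the three stages,
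\begin{equation}\label{eq:tv}
\|\sP_u-\sP_v\|\le C\Big(\frac{xs_t}{\sqrt m}+\frac{x^2s_t^2}{m}+\sqrt{\frac x{s_t}}\Big)+\E\big\|\sR_u(m)-\sR_u(m-X)\big\| .
\end{equation}
The last term is at most $C\,\E X\,\E\sqrt{\chi_u}/s_t\le Cx$. This proves the first claim.

Under \eqref{eq:sharpregime}, only the last term of \eqref{eq:tv} matters, and $X/s_t\to\beta x_0$ in probability by \eqref{eq:flat}. Let $T,T'$ be the total numbers of edges under $\sR_u(m)$ and $\sR_u(m-X)$, and let $M,M'$ be the numbers of true edges among them. By the local central limit theorem, $(M,T)$ and $(M',T')$ can be coupled so that
\[
\PROB\{T\ne T'\}=2\Phi(\beta x_0/2)-1+o(1).
\]
Given $(M,T)$, the endpoints are $M$ independent points with law $w/W_{u-1}$ and $T-M$ independent uniform points. When $T=T'$, repeated use of (b) bounds the conditional distance by $|M-M'|\sqrt{\chi_u/\min(M,M')}$. This tends to zero in probability, because $|M-M'|/s_t$ and $\chi_u$ are tight, $\min(M,M')/m\to1$ in probability, and $s_t^2=o(m)$.
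\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By label invariance, $\PROB\{u\notin\widehat S\}+\PROB\{v\in\widehat S\}\ge1-\|\sP_u-\sP_v\|$. Thus
\[
\Err_t^*\ge\sum_{i=1}^{t}\big(1-\|\sP_{t+1-i}-\sP_{t+i}\|\big).
\]
By Lemma \ref{lem:move}, the terms with $i\le ch_t$ are at least $1/2$. As $h_t\ge\sqrt t$ is large, the first bound follows. Under \eqref{eq:sharpregime}, the term with $i=\lceil yh_t/\beta\rceil$ is at least $2\Phi(-y)-o(1)$ for each $y>0$. We conclude by Fatou's lemma, since $\int_0^\infty2\Phi(-y)\,dy=\sqrt{2/\pi}$.
\end{proof}

\section{One step of rewinding}\label{sec:step}

In this section we study the numbers $d_S(v)$ for a \emph{deterministic} set $S$ close to $[t]$. The failure probabilities will be small enough for a union bound over $S$.

\subsection{An auxiliary family of ``tame'' sets}

Let $K\ge2$ and $t\ge m^2$. Define
\[
H=H_t=Kh_t,\qquad \eps=H/t,\qquad \Delta=\mb\,\eps .
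\]
Here $H$ is the tolerated error in time and $\Delta\in[Ks_t/2,Ks_t]$ is the corresponding error in degree. We measure the position of a vertex by
\[
z_v=\begin{cases}(v-t)/H&\text{if }v\le t,\\ \eps^{-1}\log(v/t)&\text{if }v>t.\end{cases}
\]
A set $S\subseteq[n]$ of size $t$ is \emph{tame} if
\[
\sum_{v\in S\sd[t]}|z_v|\le H .
\]

\begin{lemma}\label{lem:count}
If $\eps\le1/2$, then $\sum_ve^{-|z_v|}\le4H$, and there are at most $e^{5H}$ tame sets of size $t$. Each of them satisfies $|S\sd[t]|\le4H$ and $|[t/2]\setminus S|\le2\eps H$.
\end{lemma}

\begin{proof}
The sum is at most $1+H+\int_t^\infty(t/v)^{1/\eps}dv\le4H$. The number of tame sets is at most
\[
\sum_{U\subseteq[n]}\exp\Big(H-\sum_{v\in U}|z_v|\Big)=e^H\prod_v\big(1+e^{-|z_v|}\big)\le e^{5H}.
\]
If $i=|[t]\setminus S|=|S\setminus[t]|$, then $i(i-1)/2\le H^2$, so $i\le2H$. Finally, $|z_v|\ge1/(2\eps)$ for $v\le t/2$.
\end{proof}

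In the rest of this section we consider any sequence of values of $(n,m,q,\lambda,t,K)$ with
\begin{equation}\label{eq:regime}
\Delta\to\infty,\qquad\eps\to0,\qquad m^2\le t<n,
\end{equation}
and a tame set $S$ of size $t+1$. The quantities $H,\eps,\Delta,z_v$ always refer to $t$. Since $H_{t+1}\sim H_t$, Lemma \ref{lem:count} shows that $A=S\setminus[t]$ and $B=[t]\setminus S$ eventually satisfy
\begin{equation}\label{eq:AB}
|A|\le3H,\qquad|B|\le3H,\qquad|B\cap[t/2]|\le3\eps H .
\end{equation}
We use nothing about $S$ besides its size and \eqref{eq:AB}, so all estimates below are uniform in $S$.

An event is \emph{overwhelming} if its probability is at least $1-e^{-\omega H}$ for some $\omega\to\infty$. A set $F$ of vertices is \emph{negligible} if $\sum_{v\in F}(1+|z_v|)=o(H)$. Terms written $o(\cdot)$ are bounded by deterministic sequences.

\begin{lemma}\label{lem:negl}
Let $F$ be a random set whose indicators are independent or negatively associated. Suppose that $\PROB\{v\in F\}\le e^{-\omega(1+|z_v|)}$ for all $v$, where $\omega\to\infty$. Then $F$ is negligible with overwhelming probability.
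\end{lemma}

\begin{proof}
For $\omega\ge2$, Lemma \ref{lem:count} gives
\[
\E\exp\Big(\frac\omega2\sum_{v\in F}(1+|z_v|)\Big)\le\prod_v\big(1+e^{-\omega(1+|z_v|)/2}\big)\le e^{4H}.
\]
Hence the sum exceeds $H/\sqrt\omega$ with probability at most $e^{4H-\sqrt\omega H/2}$.
\end{proof}

\subsection{Regularity of the weights}

Let $j=\lceil\eps H/\sqrt\Delta\rceil$. Since $\eps H=\eps^2t\ge\Delta^2$, we have
\[
j\to\infty,\qquad j=o(\eps H),\qquad mj\ge\sqrt\Delta\,H .
\]

\begin{lemma}\label{lem:weights}
Fix $Z\ge1$. With overwhelming probability, the following hold.
\begin{enumerate}
\item[(i)] $\frac12(v/u)^\beta\le W_v/W_u\le2(v/u)^\beta$ for all $j\le u\le v\le n$.
\item[(ii)] $(v/t)^{1/4}\le W_{v-1}/W_t\le v/t$ for all $v\ge t+H$.
\item[(iii)] $\sum_{u:|z_u|\le Z}|u\psi_u-\beta|=o(H)$ and $\sum_{u\in A}u\psi_u\le4H$.
\item[(iv)] $w(B)\le C\eps W_t$.
\item[(v)] There is a negligible set $F_0\supseteq[j]$, determined by the weights, such that $1/4\le v\psi_v\le2\max(1,v/t)^{3/4}$ for all $v\notin F_0$.
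\end{enumerate}
\end{lemma}

\begin{proof}
The set $[j]$ is negligible because $j(1+1/\eps)=o(H)$. In the {\sc ua} model everything else is immediate, so consider the {\sc pa} model.

For (i), apply \eqref{eq:bernstein} to $\zeta_u=u\log(W_u/W_{u-1})$, with $a_u=1/u$ for $u>j$ and $x=1/4$. Here and below, unspecified coefficients are zero. Outside an event of probability $2e^{-cmj}$, we get $|\log(W_v/W_u)-\beta\log(v/u)|\le1/2+O(1/j)<\log2$.

For (ii), take $a_u=1/u$ for $t<u<v$ and $x=\frac15\log(v/t)$. As $\sum a_u^2\le t^{-1}\log(v/t)$, the failure probability for a given $v$ is at most $2e^{-cmHz_v}$. By Lemma \ref{lem:count}, the sum over $v\ge t+H$ is at most $e^{-cmH}$ for a smaller $c$.

From now on $\zeta_u=u\psi_u$. For the first part of (iii), take $x=Hm^{-1/4}$ and each of the $2^{O(H)}$ choices of signs $a_u=\pm1$ on $\{u:|z_u|\le Z\}$. Each choice fails with probability at most $2e^{-c\sqrt mH/Z}$. For the second part, take $a_u=1$ on $A$ and $x=H$.

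For (iv), part (i) gives
\[
\frac{w(B)}{W_t}\le2\sqrt{j/t}+2\sum_{u\in B,\,u>j}a_u\zeta_u,\qquad a_u=(ut)^{-1/2}.
\]
Here $\sqrt{j/t}\le\eps$. By \eqref{eq:AB}, $\sum a_u\le2\sqrt{3\eps H/t}+3\sqrt2H/t\le C\eps$. Also $\max a_u\le(jt)^{-1/2}\le\Delta^{1/4}/H$. With $x=\eps$, the bound \eqref{eq:bernstein} is at most $2\exp(-c\Delta^{3/4}H)$.

Finally, the vertices $v>j$ violate the inequalities in (v) independently, with probability at most $2\exp(-cm\max(1,v/t)^{3/4})$. Since $\Delta(1+|z_v|)\le Cm\max(1,v/t)^{3/4}$, Lemma \ref{lem:negl} applies.
\end{proof}

\subsection{The number of edges to a tame set}

We now condition on weights that satisfy Lemma \ref{lem:weights}. Write $d_S(v)=d^-(v)+d^+(v)$, where $d^-(v)$ counts the edges to members of $S$ older than $v$, and $d^+(v)$ those to younger members. Each is a sum of independent Bernoulli and Poisson variables. The pairs $(N_v,d^-(v))$ are independent, and the variables $d^+(v)$ are negatively associated. So Lemma \ref{lem:negl} applies to events defined by the former, and separately to upper and to lower deviations of the latter. For $v\ge2$,
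\begin{equation}\label{eq:mean}
\E d_S(v)=\mb\,D(v)+\frac{\lambda t}n+o(1),\qquad
D(v)=\frac{w(S\cap[v-1])}{W_{v-1}}+\psi_v\sum_{u\in S,\,u>v}\frac{W_v}{W_{u-1}} .
\end{equation}
Define
\[
a=\frac{w(B)}{W_t},\qquad b=\frac\beta t\sum_{u\in A}\frac{W_t}{W_{u-1}},\qquad k=\mb(1-a+b)+\frac{\lambda t}n .
\]
By (iv) and \eqref{eq:AB}, $0\le a,b\le C\eps$.

The next lemma is the reason why errors do not accumulate. Near time $t$, the errors in $S$ affect only the level $k$. This level is common to all vertices, so it does not change their ranking.

\begin{lemma}\label{lem:near}
Fix $Z\ge1$. With overwhelming probability, all but $o(H)$ of the vertices with $|z_v|\le Z$ satisfy
\[
d_S(v)=k-\beta\Delta z_v+\xi_v+o(\Delta).
\]
\end{lemma}

\begin{proof}
Let $I=\{v:|z_v|\le Z\}$. Implicit constants may depend on $Z$. By (iii), $W_v$ and $W_{v-1}$ equal $(1+o(1))W_t$ for $v\in I$, and
\[
w(U)/W_t=\beta|U|/t+o(\eps)\quad\text{uniformly over }U\subseteq I.
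\]
Also by (iii), all but $o(H)$ vertices of $I$ satisfy $v\psi_v=\beta+o(1)$. Consider such a vertex. The first term of $D(v)$ equals $1-w([v-1]\setminus S)/W_{v-1}$. Hence, if $v\le t$,
\[
D(v)=\Big(1-a+\frac\beta t\big|[v,t]\setminus S\big|\Big)+\Big(b+\frac\beta t\big|(v,t]\cap S\big|\Big)+o(\eps),
\]
and if $v>t$,
\[
D(v)=\Big(1-a-\frac\beta t\big|(t,v)\setminus S\big|\Big)+\Big(b-\frac\beta t\big|(t,v]\cap S\big|\Big)+o(\eps),
\]
where intervals are sets of integers. In each case the two cardinalities add up to $|v-t|+O(1)$, whatever $S$ is. Therefore $\E d_S(v)=k-\beta\Delta z_v+o(\Delta)$.

Now write $d_S(v)=N_v-(N_v-d^-(v))+d^+(v)$. By the same computation, and because $\lambda H/n\le2\Delta$, the variables $N_v-d^-(v)$ and $d^+(v)$ have means $O(\Delta)$. Their variances are at most their means. Each deviates from its mean by more than $\Delta^{2/3}$ with probability $O(\Delta^{-1/3})$, and Lemma \ref{lem:negl} concludes the proof.
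\end{proof}

\begin{lemma}\label{lem:far}
Assume in addition that $K\to\infty$. There is an absolute constant $Z$ such that, with overwhelming probability, every vertex outside a negligible set satisfies
\[
d_S(v)>k+\Delta\ \text{ if }z_v<-Z,\qquad d_S(v)<k-\Delta\ \text{ if }z_v>Z .
\]
\end{lemma}

\begin{proof}
Let $v\notin F_0$. Suppose first that $v\ge t+H$. For $u\in A$ with $u<v$, part (i) gives $w_u/W_{v-1}\le3(u\psi_u/t)(t/v)^\beta$. By (v), the second term of $D(v)$ is at most $\psi_v|A|\le6\eps(t/v)^{1/4}$. With (ii) and (iii), this yields
\begin{equation}\label{eq:young}
D(v)\le(1+18\eps)(t/v)^{1/4}.
\end{equation}
If instead $v\le t$, then $\psi_vW_v/W_{u-1}\ge1/(8u)$ for $u>v$ by (i) and (v). Thus
\begin{equation}\label{eq:old}
\psi_v\sum_{u\in S,\,u>v}\frac{W_v}{W_{u-1}}\ge\frac18\sum_{u\in(v,t]\setminus B}\frac1u .
\end{equation}
Fix a small absolute constant $\rho>0$. We distinguish three ranges.

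\emph{Case $v>t/\rho$.} By \eqref{eq:young} and $\lambda/n\le m/v$, we have $\E d_S(v)\le4m(t/v)^{1/4}$. By Chernoff's bound, each of $d^-(v)$ and $d^+(v)$ exceeds $m/10$ with probability at most
\[
\big(40e(t/v)^{1/4}\big)^{m/10}\le(t/v)^{m/80}\le e^{-c\Delta(1+z_v)} .
\]
If neither does, then $d_S(v)\le m/5<k-\Delta$.

\emph{Case $v<\rho t$.} By \eqref{eq:old} and \eqref{eq:AB}, $\E d^+(v)\ge(\mb/8)(\log(1/\rho)-o(1))\ge8\mb$. Hence $d^+(v)\ge4\mb>k+\Delta$, except with probability $e^{-\mb}\le e^{-c\Delta(1+|z_v|)}$.

\emph{Case $\rho t\le v\le t/\rho$ and $|z_v|>Z$.} If $v>t$, then $D(v)\le1+C\eps-c\eps z_v$ by \eqref{eq:young}. If $v<t$, then (i), (iv) and \eqref{eq:old} give $D(v)\ge1-C\eps+\eps|z_v|/8$. So for a large enough absolute constant $Z$, the mean $\E d_S(v)$ satisfies the required inequality with a margin of at least $c\Delta|z_v|$.

In this range $\operatorname{Var}N_v\le Cs_t^2$. By (i), (ii), (iv) and (v), the means of $N_v-d^-(v)$ and $d^+(v)$ are at most $C(m/t)(|v-t|+H)\le C\Delta|z_v|$. Hence $d^-(v)$ and $d^+(v)$ have variances at most $C(s_t^2+\Delta|z_v|)$. By Bernstein's inequality, each deviates by half the margin with probability at most
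\[
2\exp\big(-c\min(\Delta^2z_v^2/s_t^2,\ \Delta|z_v|)\big)\le e^{-cK(1+|z_v|)} .
\]

In each of the three cases, Lemma \ref{lem:negl} shows that the exceptional vertices form a negligible set.
\end{proof}

\section{Performance of rewinding}\label{sec:perf}

\subsection{The optimal rate}

\begin{theorem}\label{thm:upper}
There are absolute constants $m_0$ and $C$ such that the following holds in the {\sc ua} and {\sc pa} models. Let $m\ge m_0$ and $m^2\le t_0\le n$. With probability at least $1-e^{-t_0/m}$, for every way of breaking ties,
\[
\big|S_t\sd[t]\big|\le C\,\frac{ts_t}m\qquad\text{for all }t_0\le t\le n .
\]
Moreover, $\Err_t(S_t)\le C\,ts_t/m$ for all $t\ge m^2$.
\end{theorem}

\begin{proof}
We claim that there is an absolute constant $K\ge2$ with the following property. If $m\ge K^4$, $m^2\le t<n$, and $S$ is a tame set of size $t+1$, then with probability at least $1-e^{-7H_t}$, every set $S'$ of $t$ vertices with the largest values of $d_S$ is tame.

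Otherwise there is a sequence of counterexamples with $K\to\infty$. It satisfies \eqref{eq:regime}, since $\Delta\ge K/2$ and $\eps\le2K/\sqrt m\le2/K$. Take $Z$ from Lemma \ref{lem:far}. For $|z_v|\le Z$, the variance of $\xi_v$ is $O(\Delta^2/K^2)$. By Chebyshev's inequality and Lemma \ref{lem:negl}, with overwhelming probability all but $o(H)$ of these vertices have $|\xi_v|\le\Delta/\sqrt K$.

Put $Y_v=(d_S(v)-k)/\Delta$. By Lemmas \ref{lem:near} and \ref{lem:far}, there is a sequence $\eta\to0$, with $\eta H\ge1$, such that the following event is overwhelming. There is a set $F$ with $\sum_{v\in F}(1+|z_v|)\le\eta H$, and every $v\notin F$ satisfies
\[
Y_v>1\ \text{ if }z_v<-Z,\qquad|Y_v+\beta z_v|\le\eta\ \text{ if }|z_v|\le Z,\qquad Y_v<-1\ \text{ if }z_v>Z .
\]
On this event, all vertices outside $F$ with $z_v\le3\eta$ have $Y_v\ge-4\eta$, and there are more than $t$ of them. On the other hand, a vertex with $Y_v>4\eta$ lies in $F$ or has $z_v<-3\eta$, so there are fewer than $t$ such vertices. Thus $S'$ contains every vertex with $Y_v>4\eta$ and no vertex with $Y_v<-4\eta$. Since $\beta\ge1/2$, every $v\in S'\sd[t]$ lies in $F$ or has $|z_v|\le10\eta$. Consequently
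\[
\sum_{v\in S'\sd[t]}|z_v|\le\eta H+C\eta^2H\le H .
\]
So every $S'$ is tame with overwhelming probability, a contradiction. This proves the claim.

Fix this $K$ and let $m_0=K^4$. By Lemma \ref{lem:count} and a union bound, the conclusion of the claim holds for all $t\ge t_0$ and all tame sets of size $t+1$, except with probability at most
\[
\sum_{t_0\le t<n}e^{5H_{t+1}-7H_t}\le\sum_{t\ge t_0}e^{-2t/m}\le me^{-2t_0/m}\le e^{-t_0/m}.
\]
Since $S_n=[n]$ is tame, it follows by induction that $S_t$ is tame for all $t\ge t_0$. Lemma \ref{lem:count} gives $|S_t\sd[t]|\le4Kh_t$. Taking $t_0=t$, we get $\Err_t(S_t)\le4Kh_t+2te^{-m}\le Ch_t$.
\end{proof}

\subsection{The optimal constant}

\begin{theorem}\label{thm:sharp}
In the {\sc ua} and {\sc pa} models, under \eqref{eq:sharpregime},
\[
\Err_t(S_t)\sim\Err_t^*\sim\sqrt{\frac2\pi}\;\frac{ts_t}{\beta m}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lower}, it suffices to bound $\Err_t(S_t)$ from above. Keep the constant $K$ of the previous proof and fix $Z\ge1$. Then \eqref{eq:sharpregime} implies \eqref{eq:regime}. With probability at least $1-e^{-m}$, both $S_t$ and $S_{t+1}$ are tame. By a union bound, with probability tending to one, Lemma \ref{lem:near} holds for all tame sets at once, and in particular for $S=S_{t+1}$. Hence there are a number $k$ and a deterministic $\eta\to0$ such that all but $o(h_t)$ of the vertices with $|z_v|\le Z$ satisfy
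\[
\Big|\frac{d_S(v)-k}{s_t}-\frac{\xi_v}{s_t}+\frac{\beta(v-t)}{h_t}\Big|\le\eta .
\]
As $S_t$ is tame, at most $H/Z$ vertices of $S_t\sd[t]$ have $|z_v|>Z$.

Either $d_S(v)\ge k$ for all $v\in S_t$, or $d_S(v)<k$ for all $v\notin S_t$. In the first case,
\[
|S_t\setminus[t]|\le\frac HZ+o(h_t)+\Big|\Big\{v:0<z_v\le Z,\ \frac{\xi_v}{s_t}\ge\frac{\beta(v-t)}{h_t}-\eta\Big\}\Big| .
\]
The last set does not depend on $S$. The variables $\xi_v/s_t$ in it are independent and asymptotically standard normal. So with probability tending to one, its size is at most
\[
(1+o(1))\frac{h_t}\beta\int_0^\infty\Phi(-y)\,dy=(1+o(1))\frac{h_t}{\beta\sqrt{2\pi}} .
\]
In the second case, the same argument bounds $|[t]\setminus S_t|$. Since $|S_t\setminus[t]|=|[t]\setminus S_t|$, in both cases
\[
|S_t\sd[t]|\le\Big(\sqrt{2/\pi}+o(1)\Big)\frac{h_t}\beta+\frac{2Kh_t}Z
\]
with probability tending to one. The left side is at most $4Kh_t$ when $S_t$ is tame, and the remaining event contributes at most $2te^{-m}=o(h_t)$ to its expectation. We conclude by taking expectations and letting $Z\to\infty$.
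\end{proof}

\subsection{Consequences for orderings}

The authors of \cite{BGLS} point out the absence of guarantees for the global orderings produced by peeling and by history sampling. For noiseless graphs with $m\ge m_0$, Theorem \ref{thm:upper} shows that both have the optimal rate. Call an ordering \emph{feasible} if every vertex but the first has exactly $m$ edges to its predecessors. This covers orderings obtained by repeatedly removing a vertex of degree $m$, and orderings sampled from the posterior distribution.

\begin{cor}\label{cor:feasible}
Let $q=\lambda=0$, $m\ge m_0$ and $t_0\ge m^2$. With probability at least $1-e^{-t_0/m}$, every feasible ordering $\hs$ satisfies $|\hs^{-1}([t])\sd[t]|\le Ct/m$ for all $t_0\le t\le n$.
\end{cor}

\begin{proof}
Let $S=\hs^{-1}([t+1])$. Then $d_S\ge m$ on $S$, with equality at its last vertex, and $d_S\le m$ outside $S$. So the sets $\hs^{-1}([t])$ are the output of rewinding for some way of breaking ties.
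\end{proof}

Let $R_\alpha^*$ be the minimum of $R_\alpha(\hs)$ over label-invariant orderings.

\begin{cor}\label{cor:risk}
For each $\alpha\in[0,2)$ there are constants $m_\alpha$ and $C_\alpha$ such that, in both models, for $m\ge m_\alpha$ and $n\ge n_0(m,\alpha)$,
\[
c\,\frac{\sqrt{1+qm+\lambda}}m\,n^{2-\alpha}\le R_\alpha^*\le C_\alpha\frac{\sqrt{1+qm+\lambda}}m\,n^{2-\alpha}.
\]
In the {\sc ua} model one may take $m_\alpha=2$.
\end{cor}

The lower bound follows from the identity $\sum_v|\hs(v)-v|=\sum_t|\hs^{-1}([t])\sd[t]|$, the inequality $v^{-\alpha}\ge n^{-\alpha}$, and Theorem \ref{thm:lower} for $n/4\le t\le n/2$. The upper bound is proved in the Appendix. For large $m$ it combines rewinding with a rough estimate based on degrees, which uses the parameters of the model.

\remark We have not tried to optimize $m_0$, and we do not know whether Theorem \ref{thm:upper} holds in a useful form for small $m$. The exact optimal constant remains open when $s_t$ is bounded or of order $\sqrt m$.

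\appendix
\section{Appendix}

\subsection{The upper bound of Corollary \ref{cor:risk} for large $m$}

Suppose that $\hs$ sorts the vertices by positive estimates $\widehat t(v)$, and let $r_v=\max(\widehat t(v)/v,\,v/\widehat t(v))$. The error $|\hs(v)-v|$ is at most the number of inverted pairs containing $v$. If $u<v$ are inverted, then $v\le ur_u^2$ or $u\ge vr_v^{-2}$. The sum of $u^{-\alpha}$ over pairs of the first kind with a given $u$ is at most $u^{1-\alpha}(r_u^2-1)$. Over pairs of the second kind with a given $v$, it is at most $v^{1-\alpha}(r_v^4-r_v^2)$. Hence
\begin{equation}\label{eq:sort}
R_\alpha(\hs)\le2\sum_vv^{1-\alpha}\,\E\big[r_v^4-1\big].
\end{equation}

Let $d(v)$ be the degree of $v$ in $G$. Define $\tau_v\in(0,n]$ by $\mb f(n/\tau_v)=\max(d(v)-\lambda,\mb)$, where $f(x)=1+\log x$ in the {\sc ua} model and $f(x)=\sqrt x$ in the {\sc pa} model. Let $\widetilde r_v=\max(\tau_v/v,\,v/\tau_v)$. We claim that for $y\ge1/2$,
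\begin{equation}\label{eq:pilot}
\PROB\{\log\widetilde r_v>y+C/v\}\le C\exp\Big(-\frac{cmy^2}{\log(en/v)+y}\Big).
\end{equation}
In the {\sc ua} model this is Bernstein's inequality, since $d(v)$ has mean $\mb\log(en/v)+\lambda+O(m/v)$ and variance at most its mean.

In the {\sc pa} model, let $Q\ge m$ be the noiseless degree of $v$. When a later vertex $l\ge 3$ sends its $i$-th edge, the expectation of $\Gamma(Q+\theta)/\Gamma(Q)$ is multiplied by $1+\theta/(2m(l-2)+i-1)$. For $|\theta|\le m/2$, the logarithm of this ratio of Gamma functions is $\theta\log Q+O(1+\theta^2/m)$. At time $n$ we thus have
\[
\E Q^\theta\le C\big(m\sqrt{n/v}\big)^\theta\exp\big(C\theta^2/m+C|\theta|/v\big).
\]
So $|\log(Q/(m\sqrt{n/v}))|\le y/4+C/v$, except with probability $Ce^{-cmy}$. Given $Q$, the variable $d(v)-\lambda$ has mean $(1-q)Q-\lambda/n$ and variance at most $2Q$. By Bernstein's inequality, $\max(d(v)-\lambda,\mb)$ exceeds $e^{y/4}(1-q)Q$ with probability at most $e^{-cmy}$. It can fall below $e^{-y/4}(1-q)Q$ only if $Q\ge me^{y/4}$, and then it does so with probability at most $e^{-cQ}$. This proves \eqref{eq:pilot}.

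With the convention $S_u=[n]$ for $u>n$, define
\[
\widehat t(v)=\lceil\tau_v/2\rceil+\big|\{u:\tau_v/2\le u\le2\tau_v,\ v\notin S_u\}\big| .
\]
Then $r_v\le3\widetilde r_v$ always, and if $\widetilde r_v\le2$,
\begin{equation}\label{eq:clip}
|\widehat t(v)-v|\le\big|\{u:v/4\le u\le\min(4v,n),\ v\in S_u\sd[u]\}\big| .
\end{equation}
Let $v_0=nm^{-2/(2-\alpha)}$, and take $n$ so large that $v_0\ge4m^2$. Integrating \eqref{eq:pilot}, we find for $m\ge m_\alpha$ that
\[
\E r_v^4\le C(n/v)^{C/m}\le C(n/v)^{1-\alpha/2}\ \text{ for all }v,\qquad
\E\big[r_v^4;\,\widetilde r_v>2\big]\le1/m\ \text{ for }v\ge v_0 .
\]
Therefore the vertices $v<v_0$, and the events $\{\widetilde r_v>2\}$ for $v\ge v_0$, contribute at most $C_\alpha n^{2-\alpha}/m$ to \eqref{eq:sort}. When $\widetilde r_v\le2$, we have $r_v^4-1\le C|\widehat t(v)-v|/v$. By \eqref{eq:clip} and Theorem \ref{thm:upper}, the rest of \eqref{eq:sort} is at most
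\[
C\sum_{u=m^2}^nu^{-\alpha}\,\Err_u(S_u)\le C_\alpha\frac{s_n}m\,n^{2-\alpha}.
\]

\subsection{The upper bound for bounded $m$ in the UA model}

It remains to prove $R_\alpha^*=O(n^{2-\alpha})$ for each fixed $m\ge2$. Here constants may depend on $m$. Note that $\mb\ge1$. Merge parallel edges. The edge indicators are then negatively associated, and groups of them with different younger endpoints are independent. For $u<v$, the edge probability $p_{uv}=p_{vu}$ satisfies
\[
\mb/v-C/v^2\le p_{uv}\le\mb/v+C/v^2+C/n .
\]
Let $x_v=\mb\log(n/v)$. The degree of $v$ and its number of younger neighbours both have mean $x_v+O(1)$. Let $\varphi(v)$ be the largest integer $d\ge0$ such that $v$ has at least $\sqrt d$ neighbours of degree at least $d$. Let $\hs$ sort the vertices by decreasing $\varphi$, with ties broken at random. For $\delta\in(0,1/4)$ we show that
\begin{align}
\PROB\{\varphi(i)<d\}&\le C_\delta\,e^{-(1-2\delta)x_i+(1+2\delta)d},\label{eq:low}\\
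\PROB\{\varphi(v)\ge d\}&\le C_\delta\,e^{-d/\delta}\qquad\text{if }x_v\le(1-2\delta)d .\label{eq:high}
\end{align}
In both we may assume that $d$ is large in terms of $\delta$.

For \eqref{eq:low}, let $M$ count the vertices $u>i$ that are adjacent to $i$ and have at least $d$ younger neighbours. For a given $u$ these two events are independent, and the second has probability at least $1-\delta$ if $x_u\ge(1+\delta)d$. Hence $\E M\ge(1-\delta)(x_i-(1+\delta)d-C)$. The summands of $M$ are increasing functions of disjoint sets of edges, so
\[
\PROB\{M<\sqrt d\}\le\delta^{-\sqrt d}\,\E\delta^M\le\delta^{-\sqrt d}e^{-(1-\delta)\E M},
\]
which gives \eqref{eq:low}.

For \eqref{eq:high}, fix an integer $\ell$ and let $d\ge4\ell^2$ be large. Call $u$ early if $x_u\ge(1-\delta)d$, which implies $u\le ve^{-\delta d/\mb}$. The probability that $v$ has $\ell$ early neighbours is at most $(Ce^{-\delta d/\mb})^\ell$. If it has fewer and $\varphi(v)\ge d$, then $v$ has a set $U$ of $\ell$ neighbours that are not early and have degree at least $d$. At least $\ell(d-\ell)$ edges then join $U$ to the complement of $U\cup\{v\}$, while their expected number is at most $\ell((1-\delta)d+C)$. By negative association and Chernoff's bound, a given $U$ has these properties with probability at most $e^{-\ell\delta^2d/8}\prod_{u\in U}p_{uv}$. The sum over $U$ is at most $(d+C)^\ell e^{-\ell\delta^2d/8}$. Choosing $\ell$ large in terms of $\delta$ gives \eqref{eq:high}.

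For $v>i$, apply both bounds with $d=\lceil\max(x_v/(1-2\delta),\delta x_i)\rceil$. This gives
\[
\PROB\{\varphi(v)\ge\varphi(i)\}\le C_\delta(i/v)^{\mb}(n/i)^{C\delta}.
\]
Summing over $v$, we obtain $\E\hs(i)\le C_\delta\,i\,(n/i)^{C\delta}$. If $C\delta<2-\alpha$, then $R_\alpha(\hs)\le\sum_i(i+\E\hs(i))/i^\alpha=O(n^{2-\alpha})$. This completes the proof of Corollary \ref{cor:risk}.

\end{document}
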